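\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}

\title{Local equilibria within $1+\sqrt a$ of the optimum\\ in $a$-submodular exchange economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann showed that every discrete exchange economy with $a$-submodular valuations has a local equilibrium of quality $(1,\frac1a)$ whose value is within a factor $1+a$ of the fractional optimum. We reduce this factor to $1+\sqrt a$, for every $a\ge1$, with no loss in quality. In particular, the integrality gap of such an economy is at most $1+\sqrt a$. Both guarantees are optimal up to absolute constants: no factor below $\frac12(1+\sqrt a)$ can be guaranteed, and there is an $a$-submodular economy in which every local equilibrium of quality $(r,s)$ has $rs\le 400/a$. With demand queries, a randomized polynomial-time algorithm comes arbitrarily close to the quality and, in expectation, to the welfare guarantee. We also show that Lehmann's bound $1+a^2$ for local optima is sharp, even for allocations that no coalition of a fixed size can improve. This answers two of his questions.

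Keywords: local equilibria; bounded complementarity; integrality gap; item prices
\end{abstract}

\section{Background}\label{sec:background}

When goods are indivisible, item prices that equate supply and demand need not exist. One response is to ask less of the prices. In a conditional equilibrium, defined by Fu, Kleinberg and Lavi~\cite{FKL}, no agent wants to return his whole bundle and no agent wants to add to it. Such equilibria exist for submodular and, more generally, XOS valuations. They may fail to exist when items are complements.

Lehmann~\cite{L} relaxed the two requirements by factors $r$ and $s$, and called the result a local equilibrium of quality $(r,s)$. He proved that its value is always within a factor $1+\frac1{rs}$ of the fractional optimum. For existence he turned to the $a$-submodular valuations of~\cite{LLN}, in which acquiring other items multiplies the marginal value of an item by at most $a$. For these he obtained two results. Every local optimum is part of an equilibrium of quality $(\frac1a,\frac1a)$, and is therefore a $(1+a^2)$-approximation \cite[Theorem~3]{L}. Every greedy allocation is part of an equilibrium of quality $(1,\frac1a)$, and is therefore a $(1+a)$-approximation \cite[Theorem~4]{L}. The second result bounds the integrality gap by $1+a$.

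The other guarantees we know of for this class are also at least linear in $a$. The ratio $1+a$ to the integral optimum was obtained for greedy allocation in~\cite{LLN}, and for an ascending auction by Bousquet, Cai and Vetta~\cite{BCV}. Roughgarden, Talgam-Cohen and Vondr\'ak~\cite{RTV} obtain a ratio close to $a$ when the valuations are also close to linear. In the optimization literature the same functions are called $\frac1a$-weakly DR-submodular. There, the algorithm of Zhang et al.~\cite{Z} for partition constraints yields a ratio close to $(1-e^{-1/a})^{-1}$, which exceeds $a$. It uses only value queries, is compared with the integral optimum, and does not produce prices.

\section{This paper}\label{sec:this}

The results of~\cite{L} derive the social value of an equilibrium from its quality. We shall treat the two separately, and find that they depend on $a$ in different ways.

Our main result is Theorem~\ref{the:main}: every $a$-submodular economy has a local equilibrium of quality $(1,\frac1a)$ that is a $(1+\sqrt a)$-approximation of the fractional optimum. The factor we actually prove is somewhat smaller. It is at most $1.59+0.89\sqrt{a-1}$, and it is below $(1-e^{-1/a})^{-1}$ for every $a>1$.

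The reason for the square root is simple. Suppose we serve only a fraction $t$ of a fractional allocation. Each bundle served then loses about a fraction $t$ of its items to conflicts. If this loss is harmless, we collect a fraction of order $t$ of the value. If it is harmful, the items have large marginal values, and a fraction $\frac1a$ of those marginal values survives in every smaller bundle. We can then collect a fraction of order $\frac1{at}$ without completing any bundle. The two cases balance at $t=1/\sqrt a$.

Neither part of Theorem~\ref{the:main} can be improved by more than a constant factor. For the social value this follows from an example. One might hope that the new bound reflects the existence of equilibria with $rs$ of order $1/\sqrt a$. Theorem~\ref{the:quality} shows that it does not: there is an $a$-submodular economy, with identical agents, in which every local equilibrium has $rs\le400/a$. Over this class of economies, then, the best quality $rs$ that can be guaranteed is $\Theta(1/a)$, and the best approximation of the fractional optimum is $\Theta(\sqrt a)$. A single equilibrium attains both.

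Finally, Lehmann asked whether the bound $1+a^2$ for local optima can be improved, and whether it improves for allocations that resist all bilateral trades. Theorem~\ref{the:local} answers both questions in the negative.

\section{Plan of this paper}

Section~\ref{sec:economies} fixes the notation. Section~\ref{sec:bounded} gives two lower bounds on the value of a part of a bundle, and Section~\ref{sec:rounding} uses them to round fractional allocations. Section~\ref{sec:existence} supplies the prices and proves the main theorem. Section~\ref{sec:quality} bounds the quality that can be guaranteed, and Section~\ref{sec:local} deals with local optima. Section~\ref{sec:open} lists open questions. The appendices contain some numerical estimates, the polynomial-time algorithm and a lemma on sequences.

\section{Exchange economies and local equilibria}\label{sec:economies}

An economy has a set $X$ of $m$ items and a set $N$ of $n$ agents. Agent $i$ has a monotone valuation $v_i:2^X\to\mathbb R$ with $v_i(\emptyset)=0$. We write $v(A\mid S)=v(A\cup S)-v(S)$ and $z^+=\max(z,0)$. For a vector $p$ indexed by items, $p(A)=\sum_{j\in A}p_j$.

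An allocation $f$ gives disjoint bundles $S_i$ to the agents. It is \emph{total} if these cover $X$, and its value is $\val(f)=\sum_i v_i(S_i)$. A \emph{fractional allocation} $x$ consists of numbers $x_i^T\ge0$, for $i\in N$ and $T\subseteq X$, such that
\[
\sum_T x_i^T\le1\quad(i\in N),\qquad \sum_i\sum_{T\ni j}x_i^T\le1\quad(j\in X).
\]
Its value is $\val(x)=\sum_{i,T}x_i^Tv_i(T)$. Let $M$ and $M_F$ be the largest values of an allocation and of a fractional allocation. The \emph{integrality gap} is $M_F/M$.

\begin{definition}[\cite{L}]
An \emph{$(r,s)$-local equilibrium} consists of an allocation $f$ and nonnegative item prices $p$ such that unallocated items have price $0$ and every agent $i$ satisfies
\begin{itemize}
\item \textbf{Individual Rationality:} $v_i(S_i)\ge r\,p(S_i)$;
\item \textbf{Outward Stability:} $s\,v_i(A\mid S_i)\le p(A)$ for all $A\subseteq X\setminus S_i$.
\end{itemize}
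\end{definition}

Multiplying the prices by $\theta>0$ changes the quality $(r,s)$ into $(r/\theta,\theta s)$. For positive $r$ and $s$, existence therefore depends only on the product $rs$.

\section{Bounded complementarity}\label{sec:bounded}

\begin{definition}[\cite{LLN}]
Let $a\ge1$. A valuation $v$ is \emph{$a$-submodular} if $v(j\mid T)\le a\,v(j\mid S)$ whenever $S\subseteq T$ and $j\notin T$. An economy is $a$-submodular if all its valuations are.
\end{definition}

Fix an order on the items, and let $T_{<j}$ be the set of items of $T$ that precede $j$. Given a valuation $v$ and a bundle $T$, define for $j\in T$
\[
c^T_j=v(j\mid T_{<j}),\qquad w^T_j=\min_{U\subseteq T_{<j}}v(j\mid U).
\]
Then $0\le w^T_j\le c^T_j$ and $c^T(T)=v(T)$. The definition of $w^T$ is related to the observation of~\cite{RTV} that $a$-submodular marginal values are within a factor $a$ of decreasing functions. What matters here is that one set of weights measures both what a part of $T$ retains and what it loses.

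\begin{lemma}\label{le:weights}
If $v$ is $a$-submodular and $U\subseteq T$, then
\[
v(U)\ge w^T(U)\qquad\text{and}\qquad v(U)\ge v(T)-a\,w^T(T\setminus U).
\]
In particular $w^T(T)\le v(T)\le a\,w^T(T)$.
\end{lemma}

\begin{proof}
We have $v(U)=\sum_{j\in U}v(j\mid U_{<j})$ and $U_{<j}\subseteq T_{<j}$, which gives the first inequality. For the second, add the items of $T\setminus U$ to $U$ in increasing order. When $j$ is added, the current set contains $T_{<j}$, and hence the set that attains the minimum defining $w^T_j$. So the value rises by at most $a\,w_j^T$. The last claim follows by taking $U=T$ and $U=\emptyset$.
\end{proof}

\section{Rounding a fractional allocation}\label{sec:rounding}

For $L\in\{1,\infty\}$ and $0\le\eta\le1$, let
\begin{align*}
H_L(\eta)&=\int_0^L\Big(e^{-t}+(a-1)\big(e^{-t}-1+\eta\big)^+\Big)\,dt,\\
\Gamma_L(a)&=\max_{0\le\eta\le1}\frac{1+(a-1)\eta}{H_L(\eta)}.
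\end{align*}
We shall see that the worst integrality gap lies between $\Gamma_\infty(a)$ and $\Gamma_1(a)$. The following estimates are proved in Appendix~\ref{app:estimates}.

\begin{lemma}\label{le:estimates}
For every $a\ge1$,
\[
\tfrac12(1+\sqrt a)\le\Gamma_\infty(a)\le\Gamma_1(a)\le1+\sqrt a,
\qquad
\Gamma_1(a)\le\frac e{e-1}+\sqrt{\frac{e(a-1)}{2(e-1)}}.
\]
Moreover $\Gamma_1(a)<(1-e^{-1/a})^{-1}$ for $a>1$, and $\Gamma_\infty(a)\ge(1-o(1))\sqrt{a/2}$ as $a\to\infty$.
\end{lemma}

Our rounding lets each agent draw a bundle and then resolves the conflicts item by item. This is the usual approach for XOS valuations, where it gives the ratio $\frac e{e-1}=\Gamma_1(1)$; see Feige~\cite{F}. For each item we use the rule of Lee and Singla \cite[Theorem~A.2]{LS}. Each agent has one arrival time, common to all items, so that early agents receive nearly complete bundles.

\begin{theorem}\label{the:rounding}
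In an $a$-submodular economy, every fractional allocation $x$ can be rounded to a random allocation $g$ with
\[
\E[\val(g)]\ge\frac{\val(x)}{\Gamma_1(a)}.
\]
The integrality gap is therefore at most $\Gamma_1(a)\le1+\sqrt a$.
\end{theorem}

\begin{proof}
Let $y_{ij}=\sum_{T\ni j}x_i^T$, so that $\sum_iy_{ij}\le1$. The agents act independently. Agent $i$ draws a bundle $T_i$, choosing $T$ with probability $x_i^T$ and the empty bundle with the remaining probability. Independently, he draws a time $t_i$ uniformly from $[0,1]$. He then claims each $j\in T_i$ with probability $e^{-t_iy_{ij}}$. Every claimed item goes to its earliest claimant. Let $U_i\subseteq T_i$ be the bundle that $i$ receives.

Agent $k$ claims $j$ before time $t$ with probability
\[
\int_0^ty_{kj}e^{-zy_{kj}}\,dz=1-e^{-ty_{kj}}.
\]
Hence, for $j\in T$,
\[
\Pr[\,j\in U_i\mid T_i=T,\ t_i=t\,]=e^{-ty_{ij}}\prod_{k\ne i}e^{-ty_{kj}}\ge e^{-t}.
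\]
Let $W_i^T$ be the total weight $w^T(T)$ for the valuation $v_i$. By Lemma~\ref{le:weights} and linearity of expectation, the expectation of $v_i(U_i)$ given $T_i=T$ and $t_i=t$ is at least each of
\[
e^{-t}W_i^T\qquad\text{and}\qquad v_i(T)-a(1-e^{-t})W_i^T.
\]
Put $W=\sum_{i,T}x_i^TW_i^T$. Multiplying by $x_i^T$ and summing, we get, for every $t$,
\begin{equation}\label{eq:twobounds}
\sum_i\E[v_i(U_i)\mid t_i=t]\ge\max\big\{e^{-t}W,\ \val(x)-a(1-e^{-t})W\big\}.
\end{equation}
By Lemma~\ref{le:weights}, $W\le\val(x)\le aW$. So $\val(x)=(1+(a-1)\eta)W$ for some $\eta\in[0,1]$, and the right side of~\eqref{eq:twobounds} equals
\[
W\Big(e^{-t}+(a-1)\big(e^{-t}-1+\eta\big)^+\Big).
\]
Integrating over $t\in[0,1]$ gives $\E[\val(g)]\ge W\,H_1(\eta)\ge\val(x)/\Gamma_1(a)$.
\end{proof}

The next example shows that this bound is nearly the right one. It adds a threshold to the cube economy commonly used to bound the gap for XOS valuations (see~\cite{F}). Here and below, $\mu(S)=|S|/m$.

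\begin{example}\label{ex:gap}
Fix $\eta\in[0,1]$ and an integer $q\ge2$. There are $q$ agents, and $X=\{1,\dots,q\}^q$. Let $B_{i,z}$ be the set of items whose $i$th coordinate is $z$, and let
\[
v_i(S)=\mu(S)+(a-1)\max_z\Big(\mu(S\cap B_{i,z})-\frac{1-\eta}q\Big)^+.
\]
\end{example}

The marginal value of an item always lies in $[\frac1m,\frac am]$, so this economy is $a$-submodular. Giving agent $i$ a share $\frac1q$ of each $B_{i,z}$ is a fractional allocation of value $1+(a-1)\eta$.

Consider an allocation in which the maximum in the definition of $v_i$ is positive for exactly $k$ agents. Their maximizing sets $B_{i,z}$ depend on different coordinates, so their union has measure $1-(1-\frac1q)^k$. Since the bundles are disjoint, the $k$ maxima add up to at most
\begin{align*}
1-\Big(1-\frac1q\Big)^k-\frac{k(1-\eta)}q
&=\frac1q\sum_{l=0}^{k-1}\Big(\Big(1-\frac1q\Big)^l-1+\eta\Big)\\
&\le\frac1q+\int_0^\infty\big(e^{-t}-1+\eta\big)^+dt .
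\end{align*}
Thus $M\le H_\infty(\eta)+(a-1)/q$. With the best $\eta$ and with $q$ large, the integrality gap exceeds any given number below $\Gamma_\infty(a)$.

\section{Local equilibria of high social value}\label{sec:existence}

We now look for prices. The \emph{marginal prices} of a total allocation are defined by $c_j=v_i(j\mid(S_i)_{<j})$ for $j\in S_i$. They satisfy $c(S_i)=v_i(S_i)$. By Lemma~\ref{le:weights} and the inequality $w^T_j\le c^T_j$, they also satisfy
\begin{equation}\label{eq:loss}
v_i(S_i)-v_i(S_i\setminus A)\le a\,c(S_i\cap A)\qquad\text{for all }A\subseteq X.
\end{equation}
In a \emph{purchase}, one agent keeps his bundle and takes a set of items from any number of other agents. The following lemma adapts an argument known for XOS valuations \cite{CKS,FKL,EFF}, with~\eqref{eq:loss} in place of the supporting prices used there.

\begin{lemma}\label{le:prices}
In an $a$-submodular economy, let $f$ be a total allocation whose value no purchase increases. Then $f$, with its marginal prices, is a $(1,\frac1a)$-local equilibrium.
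\end{lemma}

\begin{proof}
No item is unallocated, and Individual Rationality holds with equality. If $A\cap S_i=\emptyset$, the purchase of $A$ by $i$ does not increase the value. By~\eqref{eq:loss},
\[
v_i(A\mid S_i)\le\sum_{k\ne i}\big(v_k(S_k)-v_k(S_k\setminus A)\big)\le a\,c(A).\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{the:main}
Every $a$-submodular economy has a $(1,\frac1a)$-local equilibrium $(f,p)$ with
\[
M_F\le\Gamma_1(a)\val(f)\le(1+\sqrt a)\val(f).
\]
Whatever quality is required, $\Gamma_1(a)$ cannot be replaced by a number below $\Gamma_\infty(a)$, and in particular not by a number below $\frac12(1+\sqrt a)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{the:rounding}, some allocation has value at least $M_F/\Gamma_1(a)$. Extend it to a total allocation, and perform purchases that increase the value as long as there are any. There are finitely many allocations, so this stops, and Lemma~\ref{le:prices} applies. The remaining claims follow from Example~\ref{ex:gap} and Lemma~\ref{le:estimates}.
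\end{proof}

For large $a$, the ratio between $\Gamma_1(a)$ and $\Gamma_\infty(a)$ is below $1.26$.

Greedy allocation, which gives the items one at a time to an agent of highest marginal value, does not achieve this guarantee in any order. Let $v_1(S)=(1+\epsilon)|S|$, and let $v_2(S)=1+a(|S|-1)$ for nonempty $S$. Every greedy allocation gives all items to agent~$1$, and for large $m$ and small $\epsilon$ it loses a factor close to $a$. In particular, the bound of Theorem~\ref{the:main} does not hold for \emph{every} $(1,\frac1a)$-local equilibrium.

We have no polynomial bound on the number of purchases in the proof above, but a small loss removes this difficulty. A \emph{value query} asks an agent for the value of a bundle. A \emph{demand query} asks him for a bundle that maximizes value minus price, at given item prices. The proof of the following is in Appendix~\ref{app:algorithm}.

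\begin{theorem}\label{the:algorithm}
There is a randomized algorithm that, given $a$, $\epsilon\in(0,\frac12]$, and value and demand queries to an $a$-submodular economy, returns a $\big(1,\frac1{(1+2\epsilon)a}\big)$-local equilibrium $(f,p)$ with
\[
\E[\val(f)]\ge(1-\epsilon)\,M_F/\Gamma_1(a).
\]
Its running time is polynomial in $n$, $m$, $1/\epsilon$ and the bit length of the numbers involved.
\end{theorem}

\section{A limit on quality}\label{sec:quality}

This section shows that the quality in Theorem~\ref{the:main} has the best possible order.\footnote{Corollary~1 of~\cite{L}, in the version of February 2020, is stated with quality $1$. Its proof gives quality $\frac1a$, and Theorem~\ref{the:quality} shows that the statement with quality $1$ fails for large $a$.}

\begin{theorem}\label{the:quality}
For every $a\ge1$ there is an $a$-submodular economy, in which all agents have the same valuation, such that every $(r,s)$-local equilibrium has $rs\le400/a$.
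\end{theorem}

With one item and two agents who value it at $1$, every local equilibrium has $rs\le1$. So we may assume $a\ge400$.

The valuation will be a concave function of the size of a bundle plus a small bonus. Concavity forces the items to be shared among many agents. The bonus is earned by holding a thin slab of items, together with a fair share of certain other slabs. An agent can earn it from any of a family of slabs that covers all the items. An agent who lacks part of the bonus therefore forces high prices almost everywhere. On the other hand, the fair shares of some agents cut into the slabs of others, so that some agent does lack part of the bonus.

A tournament determines which slabs must be shared. Digraphs in which all small sets are dominated were used for a different non-existence result, on Nash equilibria of small support, in~\cite{AHLNVW}.

\subsection{The economy}

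Fix an even integer $n\ge80a^4$, and put $\beta=1/a^2$ and $\zeta=1/(a^2n)$. Fix integers
\[
q\ge\frac{1600\,a^2}{\beta\zeta},\qquad D\ge\frac{100\,n\,q^n}{\zeta^2}.
\]
By a theorem of Erd\H os~\cite{E}, with the arcs reversed, there is a finite tournament on a set $V$ with the following property. For every $U\subseteq V$ with $|U|\le D$, some $\tau\notin U$ satisfies $\sigma\to\tau$ for all $\sigma\in U$. Let $O(\tau)=\{\tau\}\cup\{\sigma:\tau\to\sigma\}$. We shall use two facts:
\begin{itemize}
\item[(i)] for all $\sigma,\tau\in V$, we have $\sigma\in O(\tau)$ or $\tau\in O(\sigma)$;
\item[(ii)] if $|U|\le D$, then $O(\tau)\cap U=\emptyset$ for some $\tau$.
\end{itemize}

The set of items is $X=\{1,\dots,q\}^V$, and we view $\mu$ as the uniform probability on $X$. Note that $1/m\le1/q\le\zeta$. A \emph{$\tau$-slab} is a set of items determined by coordinate $\tau$ alone.

\begin{definition}\label{def:target}
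A triple $(T,B,\tau)$ with $B\subseteq T\subseteq X$ is a \emph{target} if
\begin{enumerate}
\item $B$ is a $\tau$-slab and $\mu(B)\le\beta\mu(T)$;
\item $\mu(T\cap Y)\ge0.8\,\mu(T)\mu(Y)$ for every $Y\subseteq X$ that is determined by at most $n$ coordinates, all in $O(\tau)$.
\end{enumerate}
\end{definition}

There are $n$ agents, each with the valuation $v$ defined by
\begin{gather*}
\gamma(S)=\max_{\text{targets }(T,B,\tau)}\big(\mu(B)-\mu(T\setminus S)\big),\\
u(S)=\mu(S)+(a-1)\gamma(S),\qquad v(S)=\sqrt{u(S)}.
\end{gather*}
The triple $(\emptyset,\emptyset,\tau)$ is a target, and $\beta\mu(T)-\mu(T\setminus S)\le\beta\mu(S)$ for every $T$. Hence $0\le\gamma(S)\le\beta\mu(S)$, and
\begin{equation}\label{eq:u}
\mu(S)\le u(S)\le1.1\,\mu(S).
\end{equation}
Adding an item raises $\gamma$ by between $0$ and $\frac1m$, and so raises $u$ by between $\frac1m$ and $\frac am$. Thus $v$ is strictly increasing, and $v(\emptyset)=0$. If $S\subseteq S'$ and $j\notin S'$, concavity of the square root gives
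\begin{align*}
v(j\mid S')&\le\sqrt{u(S)+a/m}-\sqrt{u(S)}\\
&\le a\Big(\sqrt{u(S)+1/m}-\sqrt{u(S)}\Big)\le a\,v(j\mid S).
\end{align*}
So $v$ is $a$-submodular.

\subsection{Two properties of the bonus}

First, every bundle that is not too small can be completed to a target in many ways.

\begin{lemma}\label{le:complete}
If $\mu(S)\ge\zeta$, there is a coordinate $\tau$ such that $(S\cup B,B,\tau)$ is a target for every $\tau$-slab $B$ with $\mu(B)\le\beta\mu(S)$.
\end{lemma}

\begin{proof}
For $I\subseteq V$, let $\phi_I$ be the conditional expectation of the indicator $1_S$ given the coordinates in $I$, minus $\mu(S)$. Call $I$ \emph{bad} if $|I|\le n$ and $\phi_I<-\mu(S)/10$ at some point. A bad set is nonempty, and in $L^2(\mu)$ it has $\|\phi_I\|^2\ge q^{-n}\zeta^2/100$.

For pairwise disjoint sets $I$, the functions $\phi_I$ are independent with mean zero, and hence orthogonal. Also $\langle1_S,\phi_I\rangle=\|\phi_I\|^2$. By Bessel's inequality, their squared norms add up to at most $1$. So a maximal family of disjoint bad sets has at most $100q^n/\zeta^2$ members. Its union $U$ has at most $D$ elements and meets every bad set.

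By (ii), choose $\tau$ with $O(\tau)\cap U=\emptyset$. No subset of $O(\tau)$ is bad. For every $Y$ as in Definition~\ref{def:target}, we therefore have
\[
\mu\big((S\cup B)\cap Y\big)\ge0.9\,\mu(S)\mu(Y)\ge0.8\,\mu(S\cup B)\mu(Y),
\]
because $\mu(S\cup B)\le1.1\,\mu(S)$. The first condition of the definition is clear.
\end{proof}

Secondly, a group of many small agents cannot all come close to the full bonus.

\begin{lemma}\label{le:conflict}
Let $S_1,\dots,S_k$, with $k\le n$, be disjoint nonempty bundles. Put $\rho_i=\mu(S_i)$ and $R=\sum_i\rho_i$, and suppose that $\rho_i\le R/10$ for all $i$. Then, for some $i$,
\[
\gamma(S_i)\le\Big(1-\frac R8\Big)\beta\rho_i.
\]
\end{lemma}

\begin{proof}
Suppose not. Let $(T_i,B_i,\tau_i)$ attain $\gamma(S_i)$, and let $d_i=\mu(T_i\setminus S_i)$. Then
\[
\Big(1-\frac R8\Big)\beta\rho_i<\mu(B_i)-d_i\le\beta\mu(T_i)-d_i\le\beta\rho_i-(1-\beta)d_i.
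\]
Since $R\le1$, it follows that
\begin{equation}\label{eq:three}
\mu(B_i\cap S_i)>\tfrac78\beta\rho_i,\qquad\mu(T_i)>\tfrac78\rho_i,\qquad d_i<\frac{\beta R\rho_i}{8(1-\beta)}.
\end{equation}

For each $l\le k$, let $Y_l$ be the union of the slabs $B_i$ with $i\ne l$ and $\tau_i\in O(\tau_l)$. It is determined by at most $n$ coordinates of $O(\tau_l)$, and it contains the corresponding disjoint sets $B_i\cap S_i$. By Definition~\ref{def:target}, \eqref{eq:three} and (i),
\[
\sum_l\mu(T_l\cap Y_l)\ge0.8\Big(\frac78\Big)^2\beta\sum_{i<l}\rho_i\rho_l>0.27\,\beta R^2.
\]
The last step uses $\sum_{i<l}\rho_i\rho_l=\frac12(R^2-\sum_i\rho_i^2)\ge0.45R^2$.

On the other hand, $\mu(T_l\cap Y_l)\le d_l+\mu(S_l\cap Y_l)$. The sets $S_l\cap Y_l$ are disjoint. An item of $S_l\cap Y_l$ lies in some $B_i$ with $i\ne l$, and hence in $T_i\setminus S_i$. Therefore
\[
\sum_l\mu(T_l\cap Y_l)\le2\sum_id_i<\frac{\beta R^2}{4(1-\beta)}<0.26\,\beta R^2,
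\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{the:quality}}

Suppose there is an $(r,s)$-local equilibrium with $\lambda=\frac1{rs}<\frac a{400}$. Dividing the prices by $s$, we may assume that
\begin{equation}\label{eq:scaled}
p(S_i)\le\lambda\,v(S_i),\qquad v(A\mid S_i)\le p(A)\quad\text{for }A\cap S_i=\emptyset.
\end{equation}
Every item has a positive marginal value, so none can be unallocated. Put $\rho_i=\mu(S_i)$ and number the agents so that $\rho_1\le\dots\le\rho_n$.

\medskip\noindent\emph{The bundles have comparable sizes.}
By~\eqref{eq:u} and~\eqref{eq:scaled}, every $j\in S_n$ has
\[
p_j\ge v(j\mid S_1)\ge\frac{1/m}{2.2\sqrt{\rho_1+1/m}},
\]
while $p(S_n)\le1.1\lambda\sqrt{\rho_n}$. Summing over $j\in S_n$ gives
\[
\rho_n\le(2.42\lambda)^2\Big(\rho_1+\frac1m\Big)\le\frac{a^2}2(\rho_1+\zeta).
\]
Since $\rho_n\ge\frac1n=a^2\zeta$, we get $\rho_1\ge\zeta$. It follows that $\rho_n\le a^2\rho_1\le\frac{a^2}n\le\frac1{80a^2}$.

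\medskip\noindent\emph{A large set of items is cheap.}
These bounds are the hypotheses of Lemma~\ref{le:sequence} in Appendix~\ref{app:sequence}. It provides indices $k$ and $l$ such that, with $R=\rho_1+\dots+\rho_k$,
\[
R\ge\frac1{8a^2},\qquad\sum_{i<l}\rho_i\le\frac R{25},\qquad\sum_{i\ge l}\sqrt{\rho_i}\le\frac{10.5\,R}{\sqrt{\rho_k}}.
\]
Let $Y=S_l\cup\dots\cup S_n$. Then $\mu(Y)\ge1-R/25$, and by~\eqref{eq:u} and~\eqref{eq:scaled},
\begin{equation}\label{eq:cheap}
p(Y)\le1.1\lambda\sum_{i\ge l}\sqrt{\rho_i}\le\frac{12\lambda R}{\sqrt{\rho_k}}.
\end{equation}

\medskip\noindent\emph{The same set is expensive.}
Every bundle has measure at most $\frac1{80a^2}\le R/10$. By Lemma~\ref{le:conflict}, some $i\le k$ has $\gamma(S_i)\le(1-R/8)\beta\rho_i$. Let $\tau$ be given by Lemma~\ref{le:complete} for $S_i$, and let $\kappa=\lfloor q\beta\rho_i\rfloor/q$. The choice of $q$ gives $1/q\le\beta\rho_iR/200$, so
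\[
(1-R/200)\,\beta\rho_i\le\kappa\le\beta\rho_i.
\]
Choose $B$ uniformly among the $\tau$-slabs of measure $\kappa$, and let $A=(B\cap Y)\setminus S_i$. Each item lies in $B$ with probability $\kappa$.

The triple $(S_i\cup B,B,\tau)$ is a target, and $(S_i\cup B)\setminus(S_i\cup A)\subseteq B\setminus Y$. Hence $\gamma(S_i\cup A)\ge\mu(B\cap Y)$, and
\begin{align*}
\E[\gamma(S_i\cup A)-\gamma(S_i)]&\ge\kappa\,\mu(Y)-(1-R/8)\beta\rho_i\\
&\ge\Big(\frac18-\frac1{25}-\frac1{200}\Big)R\beta\rho_i=0.08\,R\beta\rho_i.
\end{align*}
Also $u(S_i\cup A)\le1.1(1+\beta)\rho_i\le1.21\rho_i$, and $\gamma$ is monotone, so
\[
v(A\mid S_i)\ge\frac{(a-1)\big(\gamma(S_i\cup A)-\gamma(S_i)\big)}{2.2\sqrt{\rho_i}}.
\]
Taking expectations in~\eqref{eq:scaled}, we obtain
\[
\beta\rho_i\,p(Y)\ge\kappa\,p(Y)\ge\E[p(A)]\ge\frac{0.08\,(a-1)R\beta\rho_i}{2.2\sqrt{\rho_i}}.
\]
Since $\rho_i\le\rho_k$, this gives $p(Y)\ge(a-1)R/(27.5\sqrt{\rho_k})$. Together with~\eqref{eq:cheap}, we get $\lambda\ge(a-1)/330>a/400$, a contradiction.\qed

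\section{Local optima}\label{sec:local}

A total allocation is a \emph{local optimum} if no transfer of one item increases its value \cite{BDO,L}. Call it \emph{$k$-stable} if no set of at most $k$ agents can increase the value by redistributing the items they hold, in any way. For $k\ge2$, a $k$-stable allocation resists all bilateral trades and is a local optimum. In an $a$-submodular economy it therefore satisfies $M_F\le(1+a^2)\val(f)$, by \cite[Theorem~3]{L}.

We shall show that this bound is exact, even against the integral optimum. For submodular maximization, the similar weakness of bounded interchanges goes back to Nemhauser, Wolsey and Fisher~\cite{NWF}.

\begin{theorem}\label{the:local}
For all $a\ge1$, $k\ge2$ and $\epsilon>0$, there is an $a$-submodular economy with a $k$-stable allocation $f$ such that $M>(1+a^2-\epsilon)\val(f)$.
\end{theorem}

\begin{proof}
Let $t>k$ be an integer. There are $n=t+1$ agents, and the items are the ordered pairs $(i,l)$ of distinct agents. For an agent $i$ and a bundle $S$, let $x$ count the items of $S$ of the form $(i,l)$, and let $y$ count those of the form $(l,i)$. Define
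\begin{gather*}
z=t-\frac{(t-x)(t-y)}t,\qquad v_i(S)=F_1(z)+\Big(1-\frac kt\Big)F_2(y),\\
F_1(z)=z+(a-1)(z-t+k)^+,\qquad F_2(y)=ay+(a^2-a)(y-k)^+.
\end{gather*}
The increase of $z$ caused by a given item is nonnegative and does not grow with $S$. The slopes of $F_1$ lie in $[1,a]$, so $F_1(z)$ is $a$-submodular. The slopes of $F_2$ lie in $[a,a^2]$, so $F_2(y)$ is $a$-submodular as well. Hence so is $v_i$.

Let $f$ give each item $(i,l)$ to $i$, and consider a redistribution among at most $k$ agents. Item $(i,l)$ is worthless to everybody but $i$ and $l$. We may therefore assume that it stays with $i$ or goes to $l$. A participant $i$ then gives away $d_i\le k$ items and receives $y_i\le k$ items, where $\sum_id_i=\sum_iy_i$.

His value of $z$ falls from $t$ to $t-d_i(1-y_i/t)\ge t-k$. So the first term of his valuation falls by $a\,d_i(1-y_i/t)\ge a(1-k/t)d_i$. The second term rises by $a(1-k/t)y_i$. The total value does not increase, and $f$ is $k$-stable.

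We have $\val(f)=nF_1(t)$. Giving each item $(i,l)$ to $l$ has value $n\big(F_1(t)+(1-k/t)F_2(t)\big)$. As $t\to\infty$, we have $F_1(t)/t\to1$ and $F_2(t)/t\to a^2$, so the ratio tends to $1+a^2$.
\end{proof}

\section{Summary and open questions}\label{sec:open}

In $a$-submodular economies, the welfare that can be guaranteed depends on the kind of trade available. Trade within groups of bounded size may stop at a factor arbitrarily close to $1+a^2$ from the optimum. Purchases from many sellers at once lead to a $(1,\frac1a)$-local equilibrium, and hence to a factor of at most $1+a$. If such purchases start from a suitably rounded fractional optimum, they end at an equilibrium of the same quality within a factor $1+\sqrt a$.

Several questions remain. We have located the worst integrality gap between $\Gamma_\infty(a)$ and $\Gamma_1(a)$; what is its exact value? The best quality $rs$ that can be guaranteed lies between $1/a$ and $400/a$; is it exactly $1/a$? The economy of Section~\ref{sec:quality} is very large. Is a better quality available when the number of items is polynomial in $a$?

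Finally, our equilibria, like the greedy ones, are not claimed to be \emph{strong} in the sense of~\cite{L}, where Individual Rationality is also required for the marginal value of every part of a bundle. For strong equilibria the best guaranteed product $rs$ lies between $1/a^2$ and $400/a$, and we do not know its order.

\appendix

\section{Estimates of the approximation factors}\label{app:estimates}

\begin{proof}[Proof of Lemma~\ref{le:estimates}]
Put $b=a-1$ and $\alpha=1-1/e$. Since $H_1\le H_\infty$, we have $\Gamma_\infty\le\Gamma_1$. From $e^{-t}\ge1-t$ we get
\[
H_1(\eta)\ge\alpha+\frac{b\eta^2}2\ge\frac{1+b\eta^2}2.
\]
The bound $\Gamma_1(a)\le1+\sqrt a$ now follows from the identity
\[
(1+\sqrt a)(1+b\eta^2)-2(1+b\eta)=(\sqrt a-1)\big(1-(1+\sqrt a)\eta\big)^2.
\]
The quantity $\alpha+b\eta^2/2$ is at least $\alpha$ and at least $\eta\sqrt{2\alpha b}$. Hence $\Gamma_1(a)\le1/\alpha+\sqrt{b/(2\alpha)}$.

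Next,
\[
\Big(\frac1\alpha+\frac b2\Big)\Big(\alpha+\frac{b\eta^2}2\Big)\ge1+b\Big(\frac{\eta^2}{2\alpha}+\frac\alpha2\Big)\ge1+b\eta,
\]
so $\Gamma_1(a)\le1/\alpha+(a-1)/2$. The function $(1-e^{-1/a})^{-1}$ equals $1/\alpha$ at $a=1$. For $a\ge1$ its derivative is $\big(2a\sinh\frac1{2a}\big)^{-2}\ge\big(2\sinh\frac12\big)^{-2}>\frac12$. It therefore exceeds $\Gamma_1(a)$ for $a>1$.

For the lower bounds, let $\eta<1$. Then
\[
\int_0^\infty(e^{-t}-1+\eta)^+dt=\eta+(1-\eta)\ln(1-\eta)=\sum_{k\ge2}\frac{\eta^k}{k(k-1)}\le\frac{\eta^2+\eta^3}2.
\]
Thus $H_\infty(\eta)\le1+b(\eta^2+\eta^3)/2\le1+b\eta^2$. At $\eta=1/(1+\sqrt a)$ the identity above gives $\Gamma_\infty(a)\ge\frac12(1+\sqrt a)$. At $\eta=\sqrt{2/a}$, with $a\to\infty$, we have $1+b\eta\sim\sqrt{2a}$ and $H_\infty(\eta)\le2+o(1)$. This gives the last claim.
\end{proof}

\section{Finding an equilibrium in polynomial time}\label{app:algorithm}

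\begin{proof}[Proof of Theorem~\ref{the:algorithm}]
We count a random draw or the evaluation of an exponential as one operation. With demand queries, an optimal fractional allocation with polynomially many nonzero entries can be found in polynomial time~\cite{BN}. Round it as in Theorem~\ref{the:rounding}; the weights $w^T$ appear only in the analysis and need not be computed.

Extend the result to a total allocation. If giving all of $X$ to a single agent is better, use the best such allocation instead. Let $G$ be the value obtained. Then $G\ge M/n$ always, and $\E[G]\ge M_F/\Gamma_1(a)$. If $G=0$, all valuations vanish and zero prices will do. Otherwise, it suffices to turn this allocation into an equilibrium of the stated quality and of value at least $(1-\epsilon)G$.

We add a small surcharge to each price, so that every purchase makes definite progress. Agents too poor to bear the surcharge hand their items to a rich agent. Let $\delta=\epsilon^2G/(4nm)$. For a total allocation $f$ and an agent $h$, put
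\[
\Phi(f,h)=\val(f)+\epsilon\,v_h(S_h)+\delta|S_h|.
\]
In each round, choose $h$ to maximize $\Phi(f,h)$, let $c$ be the marginal prices of $f$, and set
\[
\pi_j=\begin{cases}a\,c_j+\epsilon\delta&\text{if }j\notin S_h,\\(1+\epsilon)a\,c_j+2\delta&\text{if }j\in S_h.\end{cases}
\]
Then make one of the following moves, and stop if neither is possible.
\begin{enumerate}
\item If $v_i(A\mid S_i)>\pi(A)$ for some $i$ and some $A\subseteq X\setminus S_i$, transfer $A$ to $i$.
\item If $v_i(S_i)<\delta|S_i|/2$ for some $i\ne h$, transfer $S_i$ to $h$.
\end{enumerate}
The first condition is tested with one demand query to each agent $i$, at prices $0$ on $S_i$ and $\pi$ elsewhere, followed by value queries.

By~\eqref{eq:loss}, the first move increases $\Phi(\cdot,h)$ by at least
\[
v_i(A\mid S_i)-a\,c(A)-\epsilon a\,c(A\cap S_h)-\delta|A\cap S_h|>\epsilon\delta|A|\ge\epsilon\delta.
\]
The second increases it by at least $\delta|S_i|-v_i(S_i)>\delta/2\ge\epsilon\delta$. The quantity $\max_h\Phi(f,h)$ starts at $G$ or more, and never exceeds $(1+\epsilon)M+\delta m\le2nG$. So there are at most $8n^2m/\epsilon^3$ moves.

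At the end, $(1+\epsilon)\val(f)+\delta m\ge G$, which gives $\val(f)\ge(1-\epsilon)G\ge G/2$. By the choice of $h$,
\[
\epsilon\,v_h(S_h)+\delta m\ge\epsilon\max_iv_i(S_i)\ge\frac{\epsilon G}{2n}.
\]
Hence $v_h(S_h)\ge G/(4n)$, and so $\delta m\le\epsilon^2v_h(S_h)$. Therefore
\[
\pi(S_h)\le\big((1+\epsilon)a+2\epsilon^2\big)v_h(S_h)\le(1+2\epsilon)a\,v_h(S_h).
\]
For $i\ne h$ the second move is impossible, so
\[
\pi(S_i)=a\,v_i(S_i)+\epsilon\delta|S_i|\le(1+2\epsilon)a\,v_i(S_i).
\]
The first move is impossible too. With the prices $p=\pi/((1+2\epsilon)a)$, the pair $(f,p)$ is thus a $\big(1,\frac1{(1+2\epsilon)a}\big)$-local equilibrium.
\end{proof}

\section{A lemma on sequences}\label{app:sequence}

\begin{lemma}\label{le:sequence}
Let $n$ be even, and let $\frac1{a^2n}\le\rho_1\le\dots\le\rho_n\le\frac1{80a^2}$. Put $R_k=\sum_{i\le k}\rho_i$, with $R_0=0$, and $P_k=\sum_{i\ge k}\sqrt{\rho_i}$. There are $k,l\in\{1,\dots,n\}$ such that
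\[
R_k\ge\frac1{8a^2},\qquad R_{l-1}\le\frac{R_k}{25},\qquad P_l\le\frac{10.5\,R_k}{\sqrt{\rho_k}}.
\]
\end{lemma}

\begin{proof}
Let $h$ maximize $P_h\sqrt{R_h}$, and let $Q$ be the maximum. We have $P_{n/2}\ge P_1/2$ and $R_{n/2}\ge\frac1{2a^2}$. Hence
\[
P_1\sqrt{R_h}\ge Q\ge\frac{P_1}{\sqrt{8a^2}},
\]
so $R_h\ge\frac1{8a^2}$ and $\rho_h\le R_h/10$. It follows that
\[
\sum_{k\ge h}\rho_kR_k^{-3/2}\le\frac{0.1}{\sqrt{R_h}}+\int_{R_h}^\infty z^{-3/2}\,dz=\frac{2.1}{\sqrt{R_h}}=\frac{2.1}Q\sum_{k\ge h}\sqrt{\rho_k}.
\]
So some $k\ge h$ has $\rho_kR_k^{-3/2}\le2.1\sqrt{\rho_k}/Q$, that is, $Q\le2.1\,R_k^{3/2}/\sqrt{\rho_k}$. This $k$ has $R_k\ge R_h\ge\frac1{8a^2}$. Let $l$ be the least index with $R_l\ge R_k/25$. Then $R_{l-1}<R_k/25$, and
\[
P_l\le\frac Q{\sqrt{R_l}}\le\frac{5Q}{\sqrt{R_k}}\le\frac{10.5\,R_k}{\sqrt{\rho_k}}.\qedhere
\]
\end{proof}

\end{document}
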